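\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{label=\textnormal{(\arabic*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\Net{\mathcal{NN}}
\def\rad{\mathfrak{r}}
\def\ff{\mathbf{f}}

\begin{document}
\title{Sharp norm thresholds for the deep Ritz method with over-parameterized ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks with a path norm constraint can approximate smooth functions together with their gradients. This suggests using them, with unrestricted width, to solve partial differential equations. We determine when this works for the deep Ritz method. Consider the Neumann problem for $-\Delta u+u=f$ on $(0,1)^d$ with $d\ge3$, $n$ random quadrature points, and networks of depth $L\ge2$ and path norm at most $K$. Let $s_1=(d+3)/2$, $s_{\ell+1}=d/2+2-d/s_\ell$, $\gamma=s_{L-1}/(2d)$ and $\beta=s_L/d$. Up to logarithmic factors in the thresholds, near-minimizers of the empirical energy converge to the solution $u$ if $1\ll K\ll n^\gamma$, converge to the right-hand side $f$ if $n^\gamma\ll K\ll n^\beta$, and can converge to any function if $K\gg n^\beta$. The first threshold decreases with every added layer. Below it, we give error bounds that do not depend on the width and identify a systematic bias of order $Kn^{-\gamma}$. We also show that difference quotients with a slowly decreasing step remove the second regime.
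\end{abstract}

\section{Introduction}

The deep Ritz method \cite{EYu} solves an elliptic equation by minimizing a Monte Carlo approximation of its energy over a class of neural networks. These networks often have more parameters than there are quadrature points. In regression, such over-parameterized models can be analyzed through norms of the weights. The Rademacher complexity of ReLU networks with path norm at most $K$ is $\mathcal O(Kn^{-1/2})$ at every width \cite{NTS,GRS}, and approximation rates in terms of $K$ are known \cite{JWY,YZ,Maiale}. Motivated by differential equations, Li and Yang \cite{LY} recently proved such rates in the $W^{1,p}$-norm. Their bounds improve as $K$ grows. To use them, one has to know how large $K$ may be for a given number of quadrature points, and what the method computes when $K$ is larger.

The published error analyses that we know do not answer these questions. Those based on pseudo-dimension or parameter counting \cite{Duan,LCLYB,YYX} need fewer parameters than sample points. Those based on norms treat one hidden layer \cite{LLW,SHJHX}, or smooth activations whose derivative is Lipschitz \cite{JLW,JLWYZ}. For a deep ReLU network the gradient contains indicator functions of sets defined by arbitrarily wide subnetworks, and the contraction principle does not apply to them. On the negative side, Rivera et al.\ \cite{RTOP} showed by examples that a network can overfit the quadrature rule in the Ritz energy. Their examples do not say at which norm this begins.

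We answer both questions for the model problem
\begin{equation}\label{eq:pde}
-\Delta u+u=f\ \text{ in }\Omega=(0,1)^d,\qquad \partial_\nu u=0\ \text{ on }\partial\Omega,
\end{equation}
in every dimension $d\ge3$ and at every depth $L\ge2$. The answer involves the exponents
\begin{equation}\label{eq:exponents}
s_1=\frac{d+3}{2},\qquad s_{\ell+1}=\frac d2+2-\frac d{s_\ell},\qquad
\gamma=\frac{s_{L-1}}{2d},\qquad \beta=\frac{s_L}{d}.
\end{equation}
They satisfy $\gamma\le1/2<\beta$. As a function of $L$, the exponent $\gamma$ starts at $(d+3)/(4d)$ and decreases strictly to $\max\{1/4,1/d\}$. With logarithmic factors omitted, we prove the following for networks of unrestricted width.

\begin{enumerate}
\item The method has three regimes. The near-minimizers $\widehat u$ of the empirical energy satisfy
\[
\widehat u\to u\quad\text{if }1\ll K\ll n^{\gamma},\qquad\qquad
\widehat u\to f\quad\text{if }n^{\gamma}\ll K\ll n^{\beta},
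\]
and they can have any limit if $K\gg n^\beta$. In the second regime, all near-minimizers converge to the solution of the equation with the Laplacian deleted.

\item The first threshold comes from the generalization gap of Lipschitz losses that involve the gradient. Its exact order is $Kn^{-\gamma}$.

\item In the first regime, we bound the error in Sobolev norms independently of the width. For every smooth non-constant solution, and whenever $\gamma<1/2$, we show that the method overestimates $\int_\Omega fu$ by an amount of exact order $Kn^{-\gamma}$. Thus the slow rate is attained by the minimizers themselves, and it gets worse with each layer.

\item If the gradient is replaced by difference quotients with step $1/\log n$, the method converges to $u$ in the whole range $1\ll K\ll n^\beta$.
\end{enumerate}

For the upper bounds, we write a network as a difference of convex functions, as in \cite{ZNL}. This traps its partial derivatives between difference quotients, which we control by chaining with a covering estimate proved by induction on the depth. For the lower bounds, we construct small oscillating functions that vanish at the sample points and have prescribed gradients there. The last layer multiplies a wave by an amplitude computed in the earlier layers. Maiale \cite{Maiale} used products of this kind to improve uniform approximation with two hidden layers. To reach the exact threshold, we use random waves and iterate the construction through all layers.

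Section \ref{sec:main} describes the setting and states four theorems. They are proved in Sections \ref{sec:gap}, \ref{sec:rates} and \ref{sec:phases}. Section \ref{sec:conclusions} lists some remaining questions, and the Appendix contains the facts on Rademacher averages that we use.

\subsection{Notation}

Throughout, $d\ge3$, $L\ge2$, $n\ge3$ and $\Omega=(0,1)^d$. We write $\|\cdot\|_q$ for the $\ell_q$-norm of a vector, $|\cdot|$ for the Euclidean norm or the cardinality, and $e_1,\dots,e_d$ for the coordinate vectors. The sample $X=(X_1,\dots,X_n)$ consists of independent uniform points of $\Omega$, and
\[
\mu g=\int_\Omega g(x)\,dx,\qquad \mu_ng=\frac1n\sum_{i=1}^ng(X_i).
\]
Where measurability is in question, $\EE$ is the outer expectation. For a finite sequence $Z$ of points, $g|_Z$ is the vector of values of $g$ on $Z$, and $G|_Z=\{g|_Z:g\in G\}$.

Let $T\subset\RR^m$ be bounded and nonempty. We put $\rad(T)=\EE\sup_{t\in T}\sum_i\xi_it_i$, where the $\xi_i$ are independent uniform signs. The entropy number $\varepsilon_k(T,q)$ is the infimum of the radii for which $2^{k-1}$ balls of $\ell_q$ cover $T$. For $0<a\le1$ we set
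\[
q(a)=\frac1{1-a}\in(1,\infty],\qquad \kappa_a(T)=\sup_{k\in\NN}k^a\,\varepsilon_k(T,q(a)).
\]

The positive constants $C$ and $c$ may change between occurrences. The letter $c$ is reserved for exponents of logarithmic factors and depends only on $d$ and $L$. The constant $C$ depends only on $d$ and $L$, and also on $f$ in statements about \eqref{eq:pde}.

\section{The deep Ritz method with norm constrained neural networks}\label{sec:main}

We use the network classes of \cite{JWY,LY}. Let $\sigma(t)=\max\{t,0\}$. A network of depth $L$ is a function $\phi=A_L\phi_L:\RR^d\to\RR$, where $\phi_0(x)=x$ and $\phi_{\ell+1}=\sigma(A_\ell\phi_\ell+b_\ell)$. It belongs to $\Net(W,L,K)$ if each hidden layer has at most $W$ neurons and
\[
\|A_L\|\prod_{\ell=0}^{L-1}\max\{\|(A_\ell,b_\ell)\|,1\}\le K,
\]
where $\|A\|$ is the largest $\ell_1$-norm of a row of $A$. We write $\Net(\infty,L,K)$ for the union over all $W\in\NN$.

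The gradient $\nabla\phi$ is computed by the chain rule with $\sigma'=\mathbf 1_{(0,\infty)}$, as in back-propagation. It is defined everywhere and equals the classical gradient almost everywhere. Its remaining values may depend on the weights, so a network is always regarded as given with its weights. We abbreviate $J\phi=(\phi,\nabla\phi)$.

It is convenient to describe these classes by successive convex hulls, as in \cite{EW,NN}. Put
\[
\cF_0=\{x\mapsto\omega\cdot x+b:\|\omega\|_1+|b|\le1\},\qquad
\cF_\ell=\Big\{\sum_{i}\alpha_i\sigma(g_i):g_i\in\cF_{\ell-1},\ \sum_i|\alpha_i|\le1\Big\},
\]
where the sums are finite. Then
\[
\Net(\infty,L,K)=K\cF_L .
\]
Indeed, positive homogeneity lets us scale all hidden rows to have norm at most one, and a hidden bias is a multiple of the constant neuron $\sigma(1)$. Conversely, an element of $K\cF_L$ is a tree-shaped network with such rows. These operations preserve $\nabla\phi$. Each $\cF_\ell$ is convex and symmetric, and $\cF_\ell\subset\cF_{\ell+1}$ for $\ell\ge1$. Its elements are $1$-Lipschitz for $\|\cdot\|_\infty$ and satisfy $|\phi(x)|\le\max\{1,\|x\|_\infty\}$ and $\|\nabla\phi(x)\|_1\le1$.

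Let $f$ be bounded and measurable, and put $\ff=(f,0,\dots,0)$ with values in $\RR^{d+1}$. The weak solution $u$ of \eqref{eq:pde} is characterized by
\begin{equation}\label{eq:weak}
\mu\big((Ju-\ff)\cdot Jv\big)=0\qquad\text{for all }v\in W^{1,2}(\Omega).
\end{equation}
It belongs to $C^1(\overline\Omega)$, because it is the convolution of the even periodic extension of $f$ with the kernel of $(1-\Delta)^{-1}$, which lies in $W^{1,1}(\RR^d)$. The energy and the empirical energy are
\[
\cE(\phi)=\mu\big(\tfrac12|\nabla\phi|^2+\tfrac12\phi^2-f\phi\big),\qquad
\cE_n(\phi)=\mu_n\big(\tfrac12|\nabla\phi|^2+\tfrac12\phi^2-f\phi\big).
\]

\begin{definition}\label{def:ritz}
A \emph{deep Ritz solution} in $\Net(W,L,K)$ with tolerance $\tau$ is a network $\widehat u$ in this class, depending on the sample, such that
\[
\EE\Big[\cE_n(\widehat u)-\inf_{\phi\in\Net(W,L,K)}\cE_n(\phi)\Big]\le\tau .
\]
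A \emph{deep Ritz sequence} with norms $K_n$ is a sequence of deep Ritz solutions $\widehat u_n\in\Net(\infty,L,K_n)$ whose tolerances tend to zero. It converges to $g$ \emph{in measure} if $\EE\,\mu(\min\{|\widehat u_n-g|,1\})\to0$.
\end{definition}

The map $s\mapsto d/2+2-d/s$ is increasing, fixes $2$ and $d/2$, and lies below the identity for $s>\max\{2,d/2\}$. Hence the numbers $s_\ell$ in \eqref{eq:exponents} decrease strictly to $\max\{2,d/2\}$, and
\begin{equation}\label{eq:range}
s_\ell>2,\qquad a_\ell:=s_\ell/d\in(1/2,1].
\end{equation}
In this notation $\gamma=a_{L-1}/2$ and $\beta=a_L$. For example, when $d=3$ the values of $\gamma$ for $L=2,3,4$ are $1/2$, $5/12$ and $23/60$. When $d=4$ we have $\gamma=\frac14+\frac3{4(3L-2)}$.

Our main theorem describes the limit of the method. Note that $u=f$ only when $f$ is constant.

\begin{theorem}\label{thm:phases}
There is a constant $c=c(d,L)$ such that the following holds for every bounded measurable $f$ and every sequence of norms $K_n\to\infty$.
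\begin{enumerate}
\item If $K_nn^{-\gamma}\log^cn\to0$, then every deep Ritz sequence satisfies $\EE\|\widehat u_n-u\|_{W^{1,1}(\Omega)}\to0$.
\item If $K_nn^{-\gamma}\to\infty$ and $K_nn^{-\beta}\log^cn\to0$, then every deep Ritz sequence converges to $f$ in measure.
\item If $K_nn^{-\beta}\to\infty$, then for every measurable $g:\Omega\to\RR$ some deep Ritz sequence converges to $g$ in measure.
\end{enumerate}
\end{theorem}

The first threshold is explained by the next theorem, which is not tied to a particular equation.

\begin{theorem}\label{thm:gap}
Let $\Psi:\Omega\times\RR^{d+1}\to\RR$ be measurable and $1$-Lipschitz in its second argument, with $\Psi(x,0)=0$. Then for all $K>0$,
\begin{equation}\label{eq:gap}
\EE\sup_{\phi\in\Net(\infty,L,K)}\big|(\mu_n-\mu)\Psi(\cdot,J\phi)\big|\le CKn^{-\gamma}\log^cn .
\end{equation}
The exponent is attained by the Dirichlet energy: for all $n\ge C$,
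\begin{equation}\label{eq:gaplower}
\EE\sup_{\phi\in\Net(\infty,L,1)}\big|(\mu_n-\mu)|\nabla\phi|^2\big|\ge C^{-1}n^{-\gamma}.
\end{equation}
\end{theorem}

Below the first threshold we have the following quantitative bounds.

\begin{theorem}\label{thm:rates}
Let $K\ge1$ and $\delta=Kn^{-\gamma}\log^cn$, with $c$ as in \eqref{eq:gap}.
\begin{enumerate}
\item Let $W\in\NN\cup\{\infty\}$ and $A=\inf_{\phi\in\Net(W,L,K)}\|\phi-u\|_{W^{1,2}(\Omega)}$. If $\delta\le1$, every deep Ritz solution in $\Net(W,L,K)$ with tolerance $\tau$ satisfies
\[
\EE\|\widehat u-u\|_{W^{1,1}(\Omega)}\le C\big(A+\sqrt{\tau+\delta}\big),\qquad
\EE\|\widehat u-u\|_{W^{1,2}(\Omega)}^2\le A^2+2\tau+CK\delta .
\]
\item Suppose that $u\in C^\infty(\overline\Omega)$ is not constant and that $(d,L)\ne(3,2)$. If $n\ge C$ and $C\le K\le n^\gamma$, every deep Ritz solution in $\Net(\infty,L,K)$ with tolerance $1/n$ satisfies
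\[
C^{-1}Kn^{-\gamma}\le\EE\int_\Omega f\,(\widehat u-u)\,dx\le CKn^{-\gamma}\log^cn .
\]
In particular, $\EE\|\widehat u-u\|_{L^1(\Omega)}\ge C^{-1}Kn^{-\gamma}$.
\end{enumerate}
\end{theorem}

The second regime can be avoided by changing the discretization. For $0<h<1$, let the $j$-th entry of $\nabla_h\phi(x)$ be $(\phi(x+he_j)-\phi(x))/h$ if $x_j+h<1$, and zero otherwise. Define $\cE^h$ and $\cE_n^h$ by substituting $\nabla_h$ for $\nabla$ in $\cE$ and $\cE_n$.

\begin{theorem}\label{thm:fd}
Replace $\cE_n$ in Definition \ref{def:ritz} by $\cE_n^h$ with $h=1/\log n$. There is a constant $c=c(d,L)$ such that, if $K_n\to\infty$ and $K_nn^{-\beta}\log^cn\to0$, then every deep Ritz sequence converges to $u$ in measure.
\end{theorem}

Let us combine these results with the approximation theory. Suppose that $u\in W^{r,\infty}(\Omega)$ for an integer $r\ge2$, and that $L\ge\lceil\log_2(d+r-1)\rceil+1$. By \cite[Theorem 2.4]{LY}, $A=\mathcal O(K^{-(r-1)/(d+1)})$ for all sufficiently large widths. With $K=n^{\gamma(d+1)/(d+2r-1)}$ and $\tau\le1/n$, Theorem \ref{thm:rates} gives the rate $n^{-\gamma(r-1)/(d+2r-1)}$ in $W^{1,1}$, up to logarithms.

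Balancing $A^2$ against $Kn^{-1/2}$, as one does in regression, would instead lead to $K=n^{(d+1)/(2d+4r-2)}$. When $d$ is large compared with $r$, this choice lies in the second regime, and the method converges to $f$. With one hidden layer the same choice is harmless. The partial derivatives are then combinations of indicators of half-spaces, so the left side of \eqref{eq:gap} is $\mathcal O(Kn^{-1/2})$.

\begin{remark}\label{rem:width}
Polynomial width already produces these effects. The vector $(J\phi(X_i))_i$ has $(d+1)n$ entries. By Carath\'eodory's theorem, it is preserved when the outer sum of $\phi\in\cF_L$ is reduced to $(d+1)n+1$ suitably reweighted terms. The same can then be done to each remaining subnetwork (compare the representer theorem in \cite{NN}). So the infimum of $\cE_n$ is the same for all $W\ge((d+1)n+1)^L$. Parts (1) and (2) of Theorem \ref{thm:phases} and part (2) of Theorem \ref{thm:rates} therefore hold for these widths.
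\end{remark}

\section{Proof of Theorem \ref{thm:gap}}\label{sec:gap}

The first four lemmas give the upper bound, and the last three give the lower bound. Fix a direction $j$. We write
\[
D_h\phi(x)=\frac{\phi(x+he_j)-\phi(x)}h\quad(h\ne0),
\]
and we let $D_0\phi$ be the $j$-th entry of $\nabla\phi$. We start from the convex decomposition of \cite{ZNL} and keep track of its norm.

\begin{lemma}\label{lem:dc}
For every $\phi\in\cF_\ell$ there are convex functions $P,Q$ on $\RR^d$, both $1$-Lipschitz for $\|\cdot\|_\infty$, such that
\[
\phi=\tfrac12(P-Q),\qquad \Phi:=\tfrac12(P+Q)\in\ell\cF_\ell .
\]
For $0<H\le1$ and $|h|\le H$, the function $\omega_H(\phi):=D_H\Phi-D_{-H}\Phi$ satisfies
\begin{equation}\label{eq:sandwich}
|D_h\phi-D_H\phi|\le\omega_H(\phi)\ \text{ everywhere},\qquad \mu\,\omega_H(\phi)\le2H .
\end{equation}
\end{lemma}

\begin{proof}
We construct the pair by induction. We also require that $\nabla\phi(x)\in\frac12(\partial P(x)-\partial Q(x))$ for all $x$, where $\partial$ is the subdifferential. For $\ell=0$ take $(\phi,-\phi)$.

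If $(P,Q)$ is the pair of $g$, assign to $\sigma(g)$ the pair $(\max\{P,Q\},Q)$. Its half-difference is $\sigma(g)$ and its mean is $\frac12(P+Q)+\sigma(-g)$. The subdifferential of $\max\{P,Q\}$ at $x$ contains $\partial P(x)$ if $g(x)>0$, and it contains $\partial Q(x)$ if $g(x)\le0$. So the requirement on the gradient persists. A change of sign exchanges the two members of a pair. Finally, we take the same nonnegative combination of the pairs as of the functions $\pm\sigma(g_i)$. The resulting mean lies in $(\ell-1)\cF_{\ell-1}+\cF_\ell\subset\ell\cF_\ell$.

By convexity, the interval $[D_{-H}P(x),D_HP(x)]$ contains $D_hP(x)$ for $0<|h|\le H$, as well as the $j$-th entry of every subgradient of $P$ at $x$. The same holds for $Q$, which gives the first inequality. For the second, note that $D_{-H}\Phi(x)=D_H\Phi(x-He_j)$. The integral of $\omega_H(\phi)$ over $x_j\in(0,1)$ is therefore $\int_{1-H}^1D_H\Phi\,dx_j-\int_{-H}^0D_H\Phi\,dx_j\le2H$.
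\end{proof}

Let $\Omega^*=[-1,2]^d$, and let $N\ge1$ be a power of two. The grid $\Gamma_N=\Omega^*\cap N^{-1}\ZZ^d$ divides $\Omega^*$ into closed cubes of side $1/N$, which we call $N$-cells. Let $\Pi_N$ denote piecewise multilinear interpolation on $\Gamma_N$. A finite sequence $Z$ in $\Omega^*$ is \emph{$(N,\Lambda)$-spread} if each $N$-cell contains at most $\Lambda\ge1$ of its terms. In that case
\begin{equation}\label{eq:Pi}
\|(\Pi_Ng)|_Z\|_q\le(2^d\Lambda)^{1/q}\,\|g|_{\Gamma_N}\|_q,\qquad 1\le q\le\infty,
\end{equation}
because the matrix of this map is nonnegative, with row sums $1$ and column sums at most $2^d\Lambda$.

\begin{lemma}\label{lem:l1}
If $Z$ is $(N,\Lambda)$-spread and $\phi\in\cF_\ell$, then $\|(\phi-\Pi_N\phi)|_Z\|_1\le C\Lambda N^{d-2}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dc}, it suffices to treat a convex $1$-Lipschitz function $P$. On each cell, $\rho=\Pi_NP-P$ is nonnegative by Jensen's inequality, and it is concave in each variable separately. A nonnegative concave function on an interval is at most twice its mean. Applying this in each variable shows that $\rho$ is at most $2^d$ times its mean over the cell. Hence $\|\rho|_Z\|_1\le2^d\Lambda N^d\int_{\Omega^*}\rho$.

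Write $\Pi_N=\Pi^1\cdots\Pi^d$, where $\Pi^k$ interpolates in $x_k$. Then $\rho=\sum_k(\Pi^k-\mathrm{Id})\Pi^{k+1}\cdots\Pi^dP$, and $\Pi^{k+1}\cdots\Pi^dP$ is convex and $1$-Lipschitz in $x_k$. On a mesh interval, the interpolation error of such a function is at most $1/N$ times the increase of its slope. These increases sum to at most $2$, so $\int_{\Omega^*}\rho\le CN^{-2}$.
\end{proof}

The recursion \eqref{eq:exponents} enters through the following covering estimate. The norm $\ell_{q(a_\ell)}$ is chosen so that all dyadic scales contribute equally.

\begin{lemma}\label{lem:entropy}
If $1\le\ell\le L$ and $Z$ is $(N,\Lambda)$-spread, then
\[
\kappa_{a_\ell}(\cF_\ell|_Z)\le C(\Lambda\log 2N)^cN^{d-s_\ell}.
\]
\end{lemma}

\begin{proof}
In this proof, $\preceq$ denotes an inequality up to a factor $C(\Lambda\log2N)^c$. Note that $\log(2|Z|)\preceq1$. We use induction on $\ell$.

\textbf{Step 1.} We show that
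\begin{equation}\label{eq:residual}
\rad\big(\{(\phi-\Pi_N\phi)|_Z:\phi\in\cF_\ell\}\big)\preceq N^{d-s_\ell}.
\end{equation}
For $g\in\cF_{\ell-1}$ put $v(g)=(\sigma(g)-\Pi_N\sigma(g))|_Z$. The set in \eqref{eq:residual} is the absolutely convex hull of $v(\cF_{\ell-1})$, and $v(0)=0$. So the left side is at most $2\rad(v(\cF_{\ell-1}))$.

Let $\ell=1$. An affine function $g$ changes sign in at most $CN^{d-1}$ cells. The entries of $v(g)$ vanish outside these cells and are bounded by $1/N$. Thus $\|v(g)\|_2\preceq N^{(d-3)/2}=N^{d-s_1}$. A net of mesh $1/|Z|$ in the parameter ball of $\cF_0$ has at most $(3|Z|)^{d+1}$ elements, and it approximates every $v(g)$ within $4$ in $\ell_1$. Since $d\ge3$, Lemma \ref{lem:standard}(2) gives \eqref{eq:residual}.

Let $\ell\ge2$, and put $a=a_{\ell-1}$ and $\theta=1/(2a)<1$. Let $Z'$ consist of $Z$ and $\Gamma_N$. It is $(N,\Lambda+2^d)$-spread. By \eqref{eq:Pi} and Lemma \ref{lem:l1},
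\[
\|v(g)-v(g')\|_{q(a)}\preceq\|(g-g')|_{Z'}\|_{q(a)},\qquad \|v(g)-v(g')\|_1\preceq N^{d-2}.
\]
Since $1/q(\theta a)=\theta/q(a)+1-\theta$, H\"older's inequality yields
\[
\|v(g)-v(g')\|_{q(\theta a)}\preceq N^{(d-2)(1-\theta)}\|(g-g')|_{Z'}\|_{q(a)}^\theta .
\]
Lemma \ref{lem:kappa}(3) and the induction hypothesis now give
\[
\rad(v(\cF_{\ell-1}))\preceq N^{(d-2)(1-\theta)+(d-s_{\ell-1})\theta}=N^{d/2-2+d/s_{\ell-1}}=N^{d-s_\ell}.
\]

\textbf{Step 2.} We use the expansion
\[
\phi=\Pi_1\phi+\sum_{M}\Pi_{2M}(\phi-\Pi_M\phi)+(\phi-\Pi_N\phi),
\]
where $M$ runs over the powers of two with $1\le M<N$. For each term, we bound $\kappa_{a_\ell}$ of the set of its restrictions to $Z$ as $\phi$ ranges over $\cF_\ell$.

For the last term, \eqref{eq:residual} and Lemma \ref{lem:kappa}(2) give the bound $\preceq N^{d-s_\ell}$. The grid $\Gamma_{2M}$ is $(M,3^d)$-spread, so for the same reason the vectors $(\phi-\Pi_M\phi)|_{\Gamma_{2M}}$ form a set with $\kappa_{a_\ell}\preceq M^{d-s_\ell}$. The sequence $Z$ is $(2M,\Lambda(N/(2M))^d)$-spread, and $d/q(a_\ell)=d-s_\ell$. By \eqref{eq:Pi}, applying $\Pi_{2M}$ and restricting to $Z$ multiplies $\kappa_{a_\ell}$ by at most $\Lambda(N/M)^{d-s_\ell}$. Each middle term therefore also contributes $\preceq N^{d-s_\ell}$. So does the first term, by \eqref{eq:Pi}, since $\phi|_{\Gamma_1}$ lies in a fixed cube of dimension $4^d$. There are $2+\log_2N$ terms, and Lemma \ref{lem:kappa}(1) adds up the estimates.
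\end{proof}

We will apply this lemma to sequences $Z=(X_i+y)_{i,y}$, where $y$ ranges over a fixed set of at most $C\log n$ vectors in $[-1,1]^d$. Choose $N$ with $n\le N^d<2^dn$. For each $y$, the number $Y$ of points $X_i+y$ in a given cell is binomial with mean at most one, so $\EE e^Y\le e^{e-1}$. By a union bound, $Z$ is $(N,\Lambda)$-spread for a random $\Lambda$ with $\EE\Lambda^p\le C_p\log^{2p}n$ for every $p\ge1$. Consequently,
\begin{equation}\label{eq:sampleentropy}
\EE\,\kappa_{a_\ell}(\cF_\ell|_Z)\le Cn^{1-a_\ell}\log^cn .
\end{equation}

Next we estimate the difference quotients. The argument bounds their complexity in terms of its own square root.

\begin{lemma}\label{lem:quotients}
Let $h$ be the power of two in $(n^{-\gamma}/2,n^{-\gamma}]$. Then
\[
\frac1n\,\EE\,\rad\big((D_h\cF_L)|_X\big)+\EE\sup_{\phi\in\cF_L}\mu_n\,\omega_h(\phi)\le Cn^{-\gamma}\log^cn .
\]
\end{lemma}

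\begin{proof}
Let $\cH=\{h,2h,4h,\dots,1\}$ and
\[
R=\max_{|H|\in\cH}\frac1n\,\EE\,\rad\big((D_H\cF_L)|_X\big)\le1 .
\]
Since $\Phi\in L\cF_L$, symmetrization and \eqref{eq:sandwich} give
\begin{equation}\label{eq:omega}
\EE\sup_{\phi\in\cF_L}\mu_n\,\omega_H(\phi)\le2H+4LR,\qquad H\in\cH .
\end{equation}
It is therefore enough to bound $R$. For $g\in\cF_{L-1}$ set
\[
b_g=\sum_{H\in\cH}\frac{\omega_H(\sigma(g))}{H},\qquad B=1+2\sup_{g\in\cF_{L-1}}\mu_nb_g .
\]
By \eqref{eq:omega}, $\EE B\le C(\log n+R/h)$.

Fix $g,g'\in\cF_{L-1}$, and put $\psi=\sigma(g)-\sigma(g')$ and $b=1+b_g+b_{g'}$. For $x\in\Omega$, let $\psi^*(x)\le2$ be the maximum of $|\psi(x+He_j)|$ over $|H|\in\cH\cup\{0\}$. We claim the following inequality of Landau type:
\begin{equation}\label{eq:landau}
|D_H\psi|\le5\sqrt{\psi^*b}\quad\text{on }\Omega,\qquad |H|\in\cH .
\end{equation}
At a given point we may assume $\psi^*>0$. Put $t=\sqrt{\psi^*/b}<2$. If $t\le|H|$, then $|D_H\psi|\le2\psi^*/t=2\sqrt{\psi^*b}$. Otherwise, let $H'$ be the largest element of $\cH$ not exceeding $t$. Then $H'\ge|H|$ and $H'>t/2$, and \eqref{eq:sandwich} gives
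\[
|D_H\psi|\le|D_{H'}\psi|+H'b\le4\psi^*/t+tb=5\sqrt{\psi^*b}.
\]

Let $a=a_{L-1}=2\gamma$, and let $Z$ consist of the points $X_i+He_j$ with $|H|\in\cH\cup\{0\}$. By \eqref{eq:landau} and H\"older's inequality,
\[
\|(D_H\psi)|_X\|_{q(a/2)}\le5\sqrt{nB}\;\|(g-g')|_Z\|_{q(a)}^{1/2}.
\]
Apply Lemma \ref{lem:kappa}(3) with $\theta=1/2$, and pass to the absolutely convex hull as before. This gives
\[
\rad\big((D_H\cF_L)|_X\big)\le C\big(nB\,\kappa_a(\cF_{L-1}|_Z)\big)^{1/2}\log n .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:sampleentropy},
\[
R\le Cn^{-a/2}(\EE B)^{1/2}\log^cn\le Ch\,(\log n+R/h)^{1/2}\log^cn .
\]
Solving this inequality for $R/h$ shows that $R\le Ch\log^cn$, with a larger $c$.
\end{proof}

We turn to the constructions. For $F\in C(\overline\Omega)$ and $\ell\ge1$, let $\|F\|_{(\ell)}$ be the infimum of all $K$ such that $F$ is a uniform limit on $\overline\Omega$ of elements of $K\cF_\ell$. This is a norm on the set where it is finite, and it does not increase with $\ell$. Part (2) of the next lemma is the usual way of spending one layer on a smooth operation \cite{EW,Maiale}. Part (3) is due to Mao, Siegel and Xu.

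\begin{lemma}\label{lem:norms}
\leavevmode
\begin{enumerate}
\item If $p\in C^2([0,1])$, then $\|p(x_j)\|_{(1)}\le C\|p\|_{C^2([0,1])}$.
\item Let $k\le d+1$ and $B\ge1$. If $|g_i|\le1$ on $\overline\Omega$ and $\|g_i\|_{(\ell)}\le B$ for $1\le i\le k$, then $\|g_1\cdots g_k\|_{(\ell+1)}\le CB$.
\item We have $\|F\|_{(1)}\le C\|F\|_{W^{s_1,2}(\RR^d)}$. In particular, $\|F\|_{(1)}<\infty$ for $F\in C^\infty(\overline\Omega)$.
\item Let $F\in C^\infty(\overline\Omega)$ with $\|F\|_{(L)}<K$, let $Z\subset\Omega$ be finite, and let $\epsilon>0$. Then some $\phi\in K\cF_L$ satisfies $J\phi=JF$ on $Z$ and $|\phi-F|\le\epsilon$ on $\overline\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
On an interval $[t_0,t_1]$, Taylor's formula reads
\[
p(t)=p(t_0)+p'(t_0)\sigma(t-t_0)+\int_{t_0}^{t_1}p''(b)\sigma(t-b)\,db .
\]
This gives (1). By polarization, $g_1\cdots g_k$ is a fixed linear combination of the functions $(\pm g_1\pm\dots\pm g_k)^k$. Part (2) follows from the same formula with $p(t)=t^k$ on $[-k,k]$, because $\|\sigma(g-b)\|_{(\ell+1)}\le\|g\|_{(\ell)}+|b|$.

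By \cite[Theorem 1.1]{MSX}, the space $W^{(d+3)/2,2}$ of the unit ball embeds continuously into the variation space of shallow ReLU networks. After a dilation this is (3). The choice between $L^2$ and uniform closure does not matter, since the networks are uniformly Lipschitz.

In (4), both $F$ and $\phi$ are $K$-Lipschitz, so the uniform bound follows from the interpolation property once we add a fine net to $Z$. Let $\mathcal V=\{(J\phi)|_Z:\phi\in\cF_L\}$. This is a symmetric convex subset of a finite-dimensional space, so $0$ lies in its relative interior. Hence $K'\overline{\mathcal V}\subset K\mathcal V$ whenever $0<K'<K$.

Choose $\|F\|_{(L)}<K''<K'<K$ and networks $\phi_k\in K''\cF_L$ converging uniformly to $F$. A translation by $y$ changes only the first biases, so $\phi_k(\cdot-y)\in(1+\|y\|_\infty)K''\cF_L$. For a mollifier $\eta$ with small support, it follows that
\[
J(\phi_k*\eta)|_Z=\int(J\phi_k(\cdot-y))|_Z\,\eta(y)\,dy\in K'\overline{\mathcal V}.
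\]
Let $k\to\infty$, and then shrink the support of $\eta$. We obtain $(JF)|_Z\in K'\overline{\mathcal V}\subset K\mathcal V$.
\end{proof}

Fix a nonnegative $\chi\in C_c^\infty((-1,1))$ with $\sum_{k\in\ZZ}\chi(t-k)=1$. For any $N\in\NN$, the functions
\[
\chi_{N,m}(x)=\prod_{j=1}^d\chi(Nx_j-m_j),\qquad m\in\{0,\dots,N\}^d,
\]
form a partition of unity on $\overline\Omega$. We now bound the norm needed to prescribe their coefficients.

\begin{lemma}\label{lem:grid}
If $1\le\ell\le L$, $N\in\NN$ and $|y_m|\le1$ for all $m$, then $\big\|\sum_my_m\chi_{N,m}\big\|_{(\ell)}\le CN^{s_\ell}$.
\end{lemma}

\begin{proof}
The sum is supported in $\Omega^*$, and its derivatives of order $k$ are $\mathcal O(N^k)$. By interpolation, its $W^{s_1,2}(\RR^d)$-norm is $\mathcal O(N^{s_1})$. The case $\ell=1$ follows from Lemma \ref{lem:norms}(3).

Suppose the claim holds for $\ell$, and put $R=\lceil N^{2/s_\ell}\rceil$. By \eqref{eq:range}, $R\le N$. Take independent uniform signs $\xi_{j,k}$ for $1\le j\le d$ and $0\le k\le N$, and let $\xi_m=\prod_j\xi_{j,m_j}$. The $\xi_m$ are orthonormal polynomials of degree $d$ in the signs. By hypercontractivity \cite[Theorem 9.22]{OD},
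\begin{equation}\label{eq:chaos}
\|z\|_2\le e^d\,\EE\Big|\sum_mz_m\xi_m\Big|\qquad\text{for all real }z=(z_m).
\end{equation}

For $\nu\in\{0,\dots,R\}^d$, let $S_\nu$ be the set of $m$ with $\chi_{N,m}\chi_{R,\nu}\not\equiv0$. It has at most $C(N/R)^d$ elements. By \eqref{eq:chaos}, the linear functional that sends $\xi_m$ to $y_m$ for $m\in S_\nu$ has norm at most $e^d|S_\nu|^{1/2}$ with respect to the $L^1$-norm. The Hahn--Banach theorem gives a function $Y_\nu$ of the signs such that
\[
|Y_\nu|\le C(N/R)^{d/2},\qquad \EE[Y_\nu\xi_m]=y_m\quad(m\in S_\nu).
\]

Define the waves $\rho_j(x)=\sum_k\xi_{j,k}\chi(Nx_j-k)$ and the amplitude $g=\sum_\nu Y_\nu\chi_{R,\nu}$. Then $\rho_1\cdots\rho_d=\sum_m\xi_m\chi_{N,m}$, and on $\overline\Omega$,
\[
\EE[\rho_1\cdots\rho_d\,g]=\sum_{m,\nu}\EE[Y_\nu\xi_m]\,\chi_{N,m}\chi_{R,\nu}=\sum_my_m\chi_{N,m}.
\]
We have $|\rho_j|\le1$, and $\|\rho_j\|_{(\ell)}\le CN^2$ by Lemma \ref{lem:norms}(1). After division by $C(N/R)^{d/2}$, the amplitude is bounded by one, and by induction its norm $\|\cdot\|_{(\ell)}$ is at most $CR^{s_\ell}\le CN^2$. The expectation is a finite convex combination, so Lemma \ref{lem:norms}(2) gives
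\[
\Big\|\sum_my_m\chi_{N,m}\Big\|_{(\ell+1)}\le C(N/R)^{d/2}N^2\le CN^{d/2+2-d/s_\ell}=CN^{s_{\ell+1}}.\qedhere
\]
\end{proof}

Let $I_N$ be the set of indices $i$ such that $\|X_i-X_k\|_\infty\ge2/N$ for all $k\ne i$. By a union bound,
\begin{equation}\label{eq:isolated}
\mathbb P(i\notin I_N\mid X_i)\le n(4/N)^d .
\end{equation}
At these isolated points we can change the gradient without changing any sampled value.

\begin{lemma}\label{lem:wave}
Let $N\in\NN$, $M=N^{d\gamma}$ and $z_1,\dots,z_n\in[-1,1]^d$. There is a function $w\in C^\infty(\overline\Omega)$ with $\|w\|_{(L)}\le CM$ and $|w|\le d/M$ such that
\[
w(X_i)=0,\qquad \nabla w(X_i)=z_i\mathbf 1_{\{i\in I_N\}},\qquad i=1,\dots,n.
\]
Moreover, $w(x)=0$ if $\|x-X_i\|_\infty\ge2/N$ for all $i$.
\end{lemma}

\begin{proof}
For $i\in I_N$, let $\zeta_i$ be the sum of the $\chi_{N,m}$ with $\|NX_i-m\|_\infty<1$. These sets of indices $m$ are pairwise disjoint. The function $\zeta_i$ equals one near $X_i$, and it has compact support in $\{\|x-X_i\|_\infty<2/N\}$. So it vanishes near all other sample points. Put
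\[
w(x)=\frac1M\sum_{i\in I_N}\zeta_i(x)\sum_{j=1}^dz_{ij}\sin\big(M(x_j-X_{ij})\big).
\]
Only the norm bound remains to be checked. By the addition formula,
\[
Mw=\sum_{j=1}^d\big(g_j\sin(Mx_j)+\widetilde g_j\cos(Mx_j)\big),
\]
where $g_j$ and $\widetilde g_j$ have the form considered in Lemma \ref{lem:grid}. Their norms $\|\cdot\|_{(L-1)}$ are at most $CN^{s_{L-1}}=CM^2$. By Lemma \ref{lem:norms}(1), the same bound holds for $\sin(Mx_j)$ and $\cos(Mx_j)$. All factors are bounded by one, so Lemma \ref{lem:norms}(2) gives $\|Mw\|_{(L)}\le CM^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
For the upper bound we may take $K=1$, after replacing $\Psi(x,z)$ by $\Psi(x,Kz)/K$. Let $h$ be as in Lemma \ref{lem:quotients}, and let $J_h\phi$ consist of $\phi$ and the quotients $D_h\phi$ in the $d$ directions. By \eqref{eq:sandwich}, $|\Psi(\cdot,J\phi)-\Psi(\cdot,J_h\phi)|$ is at most the sum of $\omega_h(\phi)$ over these directions. By \eqref{eq:sandwich} and Lemma \ref{lem:quotients}, replacing $J$ by $J_h$ changes the left side of \eqref{eq:gap} by at most $Cn^{-\gamma}\log^cn$.

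The class of functions $\Psi(\cdot,J_h\phi)$ contains zero, so the two signs of the deviation can be treated separately. By symmetrization and contraction (Lemma \ref{lem:standard}), each is bounded by $C/n$ times the sum of $\EE\,\rad(\cF_L|_X)$ and the $d$ quantities $\EE\,\rad((D_h\cF_L)|_X)$. The latter are estimated in Lemma \ref{lem:quotients}. For the former we use the known bound \cite{NTS,GRS,JWY}
\begin{equation}\label{eq:values}
\rad(\cF_L|_X)\le C\sqrt n .
\end{equation}
Since $\gamma\le1/2$, this proves \eqref{eq:gap}.

For the lower bound, apply Lemma \ref{lem:wave} with $z_i=e_1$ and $N=\lceil8n^{1/d}\rceil$. Then $M$ is of order $n^\gamma$, and $\EE|I_N|\ge n/2$ by \eqref{eq:isolated}. Take $t=1/(CM)$ with $C$ so large that $\|tw\|_{(L)}<1$. Lemma \ref{lem:norms}(4) gives $\phi\in\cF_L$ with $\partial_1\phi(X_i)=t\mathbf 1_{\{i\in I_N\}}$ and $|\phi|\le2dt/M$ on $\overline\Omega$. Integrating in $x_1$ shows that $|\mu\,\partial_1\phi|\le4dt/M$. Thus
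\[
(\mu_n-\mu)\partial_1\phi\ge t\big(|I_N|/n-4d/M\big),
\]
and the right side has expectation at least $t/4$ for large $n$. The networks $\phi_\pm=\frac12(\sigma(x_1)\pm\phi)$ belong to $\cF_L$ and satisfy $|\nabla\phi_+|^2-|\nabla\phi_-|^2=\partial_1\phi$ on $\Omega$. So the left side of \eqref{eq:gaplower} is at least $t/8$.
\end{proof}

\section{Proof of Theorem \ref{thm:rates}}\label{sec:rates}

Minimizing the empirical energy is a projection problem, since
\begin{equation}\label{eq:square}
\cE_n(\phi)=\tfrac12\mu_n|J\phi-\ff|^2-\tfrac12\mu_nf^2 .
\end{equation}
The following lemma shows that a gain in energy forces the projection to move in the direction of the data.

\begin{lemma}\label{lem:projection}
Let $\mathcal C$ be a closed convex set in a Euclidean space, containing $0$ and $3U$. Let $V$ be the point of $\mathcal C$ nearest to $F$, and put $G=\|F-U\|^2-\|F-V\|^2$. Then
\[
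G/4\le\langle F,V-U\rangle-\langle F-U,U\rangle\le G .
\]
\end{lemma}

\begin{proof}
Let $\lambda_1=\langle F-V,V\rangle$ and $\lambda_2=\langle F-V,U\rangle$. We have $\langle F-V,Y-V\rangle\le0$ for all $Y\in\mathcal C$. The choices $Y=0$ and $Y=3U$ give $\lambda_1\ge0$ and $\lambda_1\ge3\lambda_2$. Expanding the inner products, we find
\[
G=\|V-U\|^2+2(\lambda_1-\lambda_2),\qquad
\langle F,V-U\rangle-\langle F-U,U\rangle=\|V-U\|^2+\lambda_1-2\lambda_2 .
\]
The claim follows, because $\frac12(\lambda_1-\lambda_2)\le\lambda_1-2\lambda_2\le2(\lambda_1-\lambda_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
For every network $\phi$,
\begin{equation}\label{eq:expand}
\cE_n(\phi)-\cE_n(u)=\mu_n\big((Ju-\ff)\cdot(J\phi-Ju)\big)+\tfrac12\mu_n|J\phi-Ju|^2 .
\end{equation}
Let $S$ be the supremum over $K\cF_L$ of the absolute value of the first term on the right. By \eqref{eq:weak}, its integrand has mean zero. We apply Theorem \ref{thm:gap} after subtracting the value of the integrand at $\phi=0$. That value is a fixed bounded function, which contributes $\mathcal O(n^{-1/2})$. Hence $\EE S\le C\delta$.

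\textbf{Part (1).} For a fixed $\phi$, the expectation of \eqref{eq:expand} is $\frac12\|\phi-u\|_{W^{1,2}(\Omega)}^2$. Thus $\EE[\cE_n(\widehat u)-\cE_n(u)]\le A^2/2+\tau$, and \eqref{eq:expand} gives
\[
\EE\,\mu_n|J\widehat u-Ju|^2\le A^2+2\tau+C\delta .
\]
Now apply Theorem \ref{thm:gap} in the same way to the loss $|z-Ju(x)|$. We obtain
\[
\EE\,\mu|J\widehat u-Ju|\le(A^2+2\tau+C\delta)^{1/2}+C\delta,
\]
which is the first estimate. For the second, note that $|J\phi-Ju|\le CK$ on $\Omega$, and use the loss $\min\{|z-Ju(x)|,CK\}^2$, whose Lipschitz constant is $2CK$.

\textbf{Part (2).} Give $(\RR^{d+1})^n$ the inner product $\langle Y,Y'\rangle=n^{-1}\sum_iY_i\cdot Y_i'$. Let $F=\ff|_X$ and $U=(Ju)|_X$, and let $\mathcal C$ be the closure of $\{(J\phi)|_X:\phi\in K\cF_L\}$. We require $K>3\|u\|_{(L)}$. Then $3U\in\mathcal C$ by Lemma \ref{lem:norms}(4). Define $V$ and $G$ as in Lemma \ref{lem:projection}. By \eqref{eq:weak}, $\EE\langle F-U,U\rangle=0$, and so
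\begin{equation}\label{eq:G}
\tfrac14\EE G\le\EE\langle F,V-U\rangle\le\EE G .
\end{equation}

By \eqref{eq:square} and \eqref{eq:expand}, $G\le2S$, which gives $\EE G\le C\delta$. For a lower bound, take $N=\lceil8n^{1/d}\rceil$. After rescaling, Lemma \ref{lem:wave} provides $w$ with
\[
Jw(X_i)=(0,-\nabla u(X_i))\mathbf 1_{\{i\in I_N\}},\qquad \|w\|_{(L)}\le C_1n^\gamma,
\]
where $C_1\ge1$ depends only on $d$, $L$ and $u$. Let $t=Kn^{-\gamma}/(2C_1)\le1$. Then $\|u+tw\|_{(L)}<K$, so $J(u+tw)|_X\in\mathcal C$. Comparing $V$ with this point and using \eqref{eq:isolated}, we get
\[
G\ge\frac{2t-t^2}n\sum_{i\in I_N}|\nabla u(X_i)|^2,\qquad
\EE G\ge\frac t2\,\mu|\nabla u|^2\ge C^{-1}Kn^{-\gamma}.
\]

It remains to pass from $V$ to $\widehat u$. The vector $\widehat V=(J\widehat u)|_X$ lies in $\mathcal C$, so $\|\widehat V-V\|^2\le\|F-\widehat V\|^2-\|F-V\|^2$. By \eqref{eq:square}, the right side has expectation at most $2/n$. Also $\langle F,\widehat V-U\rangle=\mu_n(f(\widehat u-u))$, which involves no gradient. By \eqref{eq:values} and Lemma \ref{lem:standard},
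\[
\EE\big|\langle F,V-U\rangle-\mu(f(\widehat u-u))\big|\le CKn^{-1/2}.
\]
Since $(d,L)\ne(3,2)$, we have $\gamma<1/2$, so this error is negligible compared with $Kn^{-\gamma}$ for large $n$. The result follows from \eqref{eq:G}.
\end{proof}

\section{Proofs of Theorems \ref{thm:phases} and \ref{thm:fd}}\label{sec:phases}

The second threshold comes from bounded losses that involve only values of the network.

\begin{lemma}\label{lem:bounded}
Let $\Psi:\Omega\times\RR^{d+1}\to[-1,1]$ be measurable and $1$-Lipschitz in its second argument. For $0\le h\le1$, put $\Psi_\phi(x)=\Psi(x,\phi(x),\phi(x+he_1),\dots,\phi(x+he_d))$. Then
\[
\EE\sup_{\phi\in K\cF_L}(\mu-\mu_n)\Psi_\phi\le C(Kn^{-\beta})^{1/(2\beta)}\log^cn .
\]
\end{lemma}

\begin{proof}
Let $Z$ consist of the points $X_i$ and $X_i+he_j$. For $g\in\cF_L$ put $v(g)=\Psi_{Kg}|_X$. Then
\[
\|v(g)-v(g')\|_1\le2n,\qquad \|v(g)-v(g')\|_{q(\beta)}\le CK\|(g-g')|_Z\|_{q(\beta)}.
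\]
Let $\theta=1/(2\beta)$. H\"older's inequality, Lemma \ref{lem:kappa}(3), Jensen's inequality and \eqref{eq:sampleentropy} give
\[
\EE\,\rad(v(\cF_L))\le Cn^{1-\theta}(Kn^{1-\beta})^\theta\log^cn=Cn(Kn^{-\beta})^\theta\log^cn .
\]
The claim follows by symmetrization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phases}]
\textbf{Part (1).} Networks are dense in $W^{1,2}(\Omega)$. Indeed, the functions $\cos(\omega\cdot x+b)$ span a dense subspace, and each of them is a limit of piecewise linear functions of $\omega\cdot x$. Hence the approximation error $A$ for $W=\infty$ tends to zero as $K_n\to\infty$, and Theorem \ref{thm:rates}(1) applies.

\textbf{Part (2).} Fix $\widetilde f\in C^\infty(\overline\Omega)$ and $\lambda\ge1$, and let $N=\lceil4\lambda n^{1/d}\rceil$. Lemma \ref{lem:wave} provides $w$ with $Jw(X_i)=(0,-\nabla\widetilde f(X_i))\mathbf 1_{\{i\in I_N\}}$ and $\|\widetilde f+w\|_{(L)}=\mathcal O(n^\gamma)$. The implied constant depends on $\widetilde f$ and $\lambda$, but not on the sample. By \eqref{eq:isolated},
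\begin{equation}\label{eq:competitor}
\EE\,\mu_n|J(\widetilde f+w)-\ff|^2\le\mu|\widetilde f-f|^2+\lambda^{-d}\mu|\nabla\widetilde f|^2 .
\end{equation}
The right side can be made arbitrarily small by choosing first $\widetilde f$ and then $\lambda$. Since $K_nn^{-\gamma}\to\infty$, Lemma \ref{lem:norms}(4) shows that for large $n$ some network in $K_n\cF_L$ has the same values and gradients on $X$ as $\widetilde f+w$. By \eqref{eq:square}, every deep Ritz sequence therefore satisfies $\EE\,\mu_n|J\widehat u_n-\ff|^2\to0$. Lemma \ref{lem:bounded}, applied to $\min\{|\phi-f|,1\}$, now gives
\[
\EE\,\mu(\min\{|\widehat u_n-f|,1\})\le\big(\EE\,\mu_n|\widehat u_n-f|^2\big)^{1/2}+C(K_nn^{-\beta})^{1/(2\beta)}\log^cn .
\]
This tends to zero if the exponent $c$ in the statement of the theorem is large enough.

\textbf{Part (3).} Keep $\widetilde f$, $\lambda$, $N$ and $w$, and fix $\widetilde g\in C^\infty(\overline\Omega)$. Let $\mathcal M$ be the set of $m\in\{0,\dots,N\}^d$ such that $\|NX_i-m\|_\infty\ge1$ for all $i$. Put
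\[
F=\widetilde f+w+\sum_{m\in\mathcal M}(\widetilde g-\widetilde f)(m/N)\,\chi_{N,m}.
\]
Since $\gamma<\beta$, Lemma \ref{lem:grid} gives $\|F\|_{(L)}=\mathcal O(n^\beta)$, which is less than $K_n$ for large $n$. By Lemma \ref{lem:norms}(4), there is $\widehat u_n\in K_n\cF_L$ with $J\widehat u_n=JF$ on $X$ and $|\widehat u_n-F|\le1/n$ on $\overline\Omega$.

The sum over $\mathcal M$ vanishes near every sample point. By \eqref{eq:square}, $\widehat u_n$ is therefore a deep Ritz solution whose tolerance is at most the right side of \eqref{eq:competitor}. Next fix $x\in\Omega$. With probability at least $1-\lambda^{-d}$, we have $\|x-X_i\|_\infty\ge2/N$ for all $i$. Then $w(x)=0$, and every $m$ with $\chi_{N,m}(x)\ne0$ belongs to $\mathcal M$. It follows that $F(x)=\widetilde g(x)+\mathcal O(1/N)$. Hence
\[
\limsup_{n\to\infty}\EE\,\mu(\min\{|\widehat u_n-g|,1\})\le\lambda^{-d}+\mu(\min\{|\widetilde g-g|,1\}).
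\]
Both this bound and the tolerance can be made arbitrarily small. A diagonal choice of $\widetilde f$, $\widetilde g$ and $\lambda$ gives the required sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fd}]
Let $B=1+\max\{\sup|f|,\sup|u|\}$, and write $\overline\phi$ for the truncation of $\phi$ to $[-B,B]$. Truncation increases neither $|\nabla_h\phi|$ nor $|\phi-f|$, so $\cE_n^h(\overline\phi)\le\cE_n^h(\phi)$. After division by $Ch^{-2}=C\log^2n$, the integrand of $\cE^h(\overline\phi)$ satisfies the hypotheses of Lemma \ref{lem:bounded}.

Let $v_n$ be the truncation of $\widehat u_n$. If $c$ is large enough, then for every fixed network $\phi$ of depth $L$,
\[
\EE\,\cE^h(v_n)\le\EE\,\cE_n^h(\widehat u_n)+o(1)\le\cE^h(\phi)+o(1)=\cE(\phi)+o(1).
\]
The last step uses dominated convergence. By the density of networks and \eqref{eq:weak},
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\EE\,\cE^h(v_n)\le\cE(u)=-\tfrac12\mu|Ju|^2 .
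\end{equation}

For a lower bound, take a vector field $p\in C_c^\infty(\Omega)^d$ and use $\frac12|\nabla_hv|^2\ge p\cdot\nabla_hv-\frac12|p|^2$. Moving the difference quotients onto $p$, we obtain
\[
\cE^h(v)\ge\tfrac12\mu v^2-\mu\big(v(f+\operatorname{div}p)\big)-\tfrac12\mu|p|^2-o(1)
\]
as $h\to0$, uniformly over all $v$ with $|v|\le B$. By \eqref{eq:weak}, the field $\nabla u$ has divergence $u-f$ and zero normal trace. So $p$ can be chosen with $\|p-\nabla u\|_{L^2}$ and $\|f+\operatorname{div}p-u\|_{L^2}$ arbitrarily small \cite[Chapter I, Theorem 2.6]{GR}. Consequently,
\[
\cE^h(v)\ge\tfrac12\mu|v-u|^2-\tfrac12\mu|Ju|^2-o(1)
\]
uniformly over these $v$. Together with \eqref{eq:limsup}, this gives $\EE\,\mu|v_n-u|^2\to0$. The theorem follows, because $\min\{|\widehat u_n-u|,1\}\le|v_n-u|$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined how the limit of the over-parameterized deep Ritz method depends on the path norm, for all $d\ge3$ and $L\ge2$. A norm constraint does control the method at every width, but only up to $K\approx n^\gamma$. This is well below the threshold $n^\beta$ that governs function values. Between the two, the network removes its gradient at almost all quadrature points, and the method returns $f$. Depth lowers the first threshold. Difference quotients with a slowly decreasing step restore convergence in measure up to the second.

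Several points are left open. The thresholds are sharp only up to logarithms, and we have not identified the limit when $K$ is comparable to $n^\gamma$. Our bound in $W^{1,2}$ requires $K^2\ll n^\gamma$, and the exact threshold for that norm remains to be found. The covering argument needs $s_1\le d$ and does not give exact exponents in the plane. Finally, the results concern near-minimizers of the empirical energy. It would be useful to know whether gradient-based training reaches them.

\appendix
\section{Auxiliary lemmas on Rademacher averages}

We first recall some standard inequalities. Parts (1) and (2) can be found in \cite{LT}, and part (3) follows from \cite{Maurer}. Part (4) combines Sudakov's inequality with the comparison of Gaussian and Rademacher averages \cite{LT}. Part (5) follows from \cite{Schutt}.

\begin{lemma}\label{lem:standard}
\leavevmode
\begin{enumerate}
\item For a uniformly bounded class $G$ and either sign, $\EE\sup_{g\in G}\pm(\mu_n-\mu)g\le2n^{-1}\EE\,\rad(G|_X)$.
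\item If $T\subset\RR^m$ is finite, then $\rad(T)\le C\sqrt{\log|T|}\,\max_{t\in T}\|t\|_2$.
\item If $T\subset(\RR^k)^m$ is bounded and $\Psi_1,\dots,\Psi_m:\RR^k\to\RR$ are $1$-Lipschitz, then
\[
\rad\big(\{(\Psi_i(t_i))_i:t\in T\}\big)\le\sqrt2\sum_{j=1}^k\rad\big(\{(t_{ij})_i:t\in T\}\big).
\]
\item If $T\subset\RR^m$ is bounded, then $\varepsilon_k(T,2)\le C\rad(T)\sqrt{\log(2m)/k}$ for all $k\in\NN$.
\item The Euclidean unit ball $\mathbb B^m$ satisfies $\varepsilon_k(\mathbb B^m,q)\le C(\log(2m)/k)^{1/2-1/q}$ for $2\le q\le\infty$ and all $k\in\NN$.
\end{enumerate}
\end{lemma}

The next lemma passes between $\rad$ and $\kappa_a$. Its last part is a version of Dudley's chaining argument.

\begin{lemma}\label{lem:kappa}
Let $0<a\le1$, and let $T,T_1,\dots,T_r$ be bounded nonempty subsets of $\RR^m$.
\begin{enumerate}
\item We have $\kappa_a(T_1+\dots+T_r)\le r\sum_i\kappa_a(T_i)$.
\item If $a\ge1/2$, then $\kappa_a(T)\le C\rad(T)\log(2m)$.
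\item Let $0<\theta\le1$ with $\theta a\le1/2$. Suppose that $y:G\to\RR^{m'}$ and $v:G\to\RR^m$ are bounded maps on a set $G$, and that
\[
\|v(g)-v(g')\|_{q(\theta a)}\le B\,\|y(g)-y(g')\|_{q(a)}^\theta\qquad\text{for all }g,g'\in G.
\]
Then $\rad(v(G))\le CB\,\kappa_a(y(G))^\theta\log(2m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $k'=\lceil k/r\rceil$, so that $r(k'-1)\le k-1$. Adding coverings gives $\varepsilon_k(\sum_iT_i,q)\le\sum_i\varepsilon_{k'}(T_i,q)$, and $k^a\le r(k')^a$.

For (2), composing coverings gives $\varepsilon_{2k-1}(T,q)\le\varepsilon_k(T,2)\,\varepsilon_k(\mathbb B^m,q)$. Now use parts (4) and (5) of Lemma \ref{lem:standard}, with $1/2-1/q(a)=a-1/2$, and the monotonicity of $\varepsilon_k$ in $k$.

For (3), put $b=\theta a$ and $\rho=3B\kappa_a(y(G))^\theta$. For each $k$, pick one element of $G$ for each nonempty ball of a nearly optimal covering of $y(G)$. This gives a map $\pi_k:G\to G$ with at most $2^{k-1}$ values such that
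\[
\|v(g)-v(\pi_kg)\|_{q(b)}\le\rho k^{-b}.
\]
There are at most $8^k$ vectors of the form $z=v(\pi_{2k}g)-v(\pi_kg)$, and each satisfies $\|z\|_{q(b)}\le2\rho k^{-b}$. By H\"older's inequality, the $k$ entries of $z$ that are largest in absolute value have $\ell_1$-norm at most $k^b\|z\|_{q(b)}\le2\rho$. Each other entry is bounded by $k^{-1/q(b)}\|z\|_{q(b)}$. Since $q(b)\le2$, these other entries have $\ell_2$-norm at most $k^{b-1/2}\|z\|_{q(b)}\le2\rho k^{-1/2}$. By Lemma \ref{lem:standard}(2), the set of all such $z$ has Rademacher average at most $C\rho$.

Telescope over $k=1,2,4,\dots$, stopping at the first power of two $k_0\ge m$. The map $\pi_1$ is constant and contributes nothing. The remainder satisfies $\|v(g)-v(\pi_{k_0}g)\|_1\le m^b\rho k_0^{-b}\le\rho$. There are at most $\log_2(2m)$ intermediate terms, which gives the bound.
\end{proof}

\end{document}
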